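\documentclass[12pt]{article}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lmargin=2cm,rmargin=2cm,bottom=3cm,top=3cm]{geometry}

\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\val}{\mathrm{val}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Limits of Linear Programming\\ for Corruption Robust Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
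\maketitle

\begin{abstract}
We determine how many corruptions a linear relaxation can correct when recovering $x_0\in\R^n$ from $m$ Gaussian magnitude measurements and an anchor vector of relative error $\theta$. Below an explicit fraction $\delta_*(\theta)$, the program RobustPhaseMax is exact with $m=O(n)$. Above it, every linear relaxation fails, in any number of lifted variables, unless it has $\exp(\Omega((n^2/m)^{1/9}))/m$ inequalities. Each inequality may depend on all of the observations and on any constant number of the measurement vectors. Without an anchor the threshold is zero, so linear programs of polynomial size need $n^{2-o(1)}$ measurements where a semidefinite program needs $O(n)$. The exponent $2$ is sharp. The lower bound is unconditional and follows from a theorem on general losses of Gaussian measurements: with subquadratically many measurements, lifted linear programs are no stronger than convexifying each loss in the natural parameter space.
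\end{abstract}

\section{Introduction}

Linear programming is a basic tool for removing gross errors from data. For Gaussian linear measurements, $\ell_1$ minimization corrects a constant fraction of arbitrary errors \cite{CT}, and this fraction approaches $0.239$ as the redundancy grows \cite{DMT,KP}. For nonlinear measurements, the designer of a convex method has a choice. One can convexify the problem in the space where the signal lives, or one can first introduce new variables for nonlinear functions of the signal. The second route, called lifting, is more expensive, and it is natural to ask when it pays.

Both routes have been taken in phase retrieval. The semidefinite program PhaseLift \cite{CSV} tolerates a constant fraction of corruptions among $O(n)$ Gaussian measurements \cite{Hand,HLX1}. The linear program PhaseMax \cite{BR,GS} avoids lifting by using an anchor vector that approximates the signal, and its phase transition for clean data is known precisely \cite{DTL,SAH}. Hand and Voroninski \cite{HV} added slack variables and proved that the resulting program, RobustPhaseMax, corrects a small constant fraction of arbitrary corruptions from $O(n)$ measurements. There are also robust nonconvex methods that start from a spectral estimate \cite{ZCL,DR,KL,DB}, and sharp thresholds for the global minimizers of two nonconvex losses \cite{HLX2}.

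In \cite{HV} the anchor is supplied by an eigenvector computation, so linear programming does only part of the work. One might hope that a better linear program could dispense with the anchor, or correct more errors with the same one. There are many candidates. One can replace the semidefinite cone in PhaseLift by a polyhedron with an extended formulation, multiply constraints together as in the Sherali--Adams hierarchy \cite{SA}, take a disjunction over many guesses for the anchor, or change the loss.

We show that none of these helps until either the number of measurements is nearly quadratic or the program is very large. There is a sharp tradeoff between the accuracy of the anchor and the fraction of corruptions, and RobustPhaseMax attains it with $3m$ inequalities and $O(n)$ measurements. The reason is not specific to magnitudes. For a broad class of losses of Gaussian measurements, a lifted linear program has a feasible point that treats every loss as if it had been convexified. The same holds for second-order cone programs and for semidefinite programs with small blocks.

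The closest earlier work is in the theory of extended formulations \cite{Yan}. For worst-case constraint satisfaction, general linear programs are about as strong as the Sherali--Adams hierarchy \cite{CLRS,KMR}, whose low levels are in turn no stronger than the basic relaxation \cite{GT}. Lower bounds for random constraint satisfaction problems appear in \cite{BCR}. Fawzi \cite{Fawzi} proved that the semidefinite cone has no small polyhedral approximation, and Song and Parrilo \cite{SP} treated small semidefinite blocks. In the size lower bounds just listed the constraints are fixed before the data is seen, which excludes even PhaseMax. Our model lets them depend on the data. We know of no earlier superpolynomial lower bound on linear programs for phase retrieval.

Two ideas in our proof come from this literature. The first is that hypercontractivity prevents a fixed nonnegative function from noticing a random direction, as in the work of Klartag and Regev \cite{KR} and in \cite{Fawzi}. The second is to build a feasible point from a truncated signed density, as in pseudo-calibration \cite{BHKKMP}. We cannot calibrate against a planted model, because spectral methods detect it. We instead apply a product of centered differential operators, one per measurement, to a Gaussian density.

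\section{Main result}

Let $x_0\in\R^n$ be a unit vector, let $a_i\sim\mathcal N(0,I_{n\times n})$ be independent, and let $b_i=|\ip{a_i}{x_0}|+\eta_i$ for $i=1\ldots m$. Given an anchor $\phi$, RobustPhaseMax \cite{HV} is the linear program
\begin{equation}\label{RPM}
\max_{x,e}\ \ip{\phi}{x}-\lambda\sum_{i=1}^m e_i\qquad\text{s.t.}\qquad |\ip{a_i}{x}|\le b_i+e_i,\quad e_i\ge0,\quad i=1\ldots m.
\end{equation}

We now describe its competitors. Scale the anchor to be as close as possible to $x_0$, and let $\theta=\|\phi-x_0\|_2$. Then $\|\phi\|_2^2=1-\theta^2$, and $x_0$ belongs to
\[
X_\phi=\{x\in\R^n \mid \|x\|_2=1,\ \ip{\phi}{x}=\|\phi\|_2^2\}.
\]
Having no anchor is the case $\phi=0$, $\theta=1$. We require the competitors to be valid only on $X_\phi$, so they may use the norm of the signal and its exact correlation with the anchor. Consider an objective $F(x)=\frac1m\sum_i\ell_i(\ip{a_i}{x})$ whose losses satisfy
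\begin{equation}\label{lip}
|\ell_i(z)-\ell_i(z')|\le(1+|z|+|z'|)\,|z-z'|\qquad\text{for all }z,z'\in\R.
\end{equation}
A \emph{relaxation} of $\min_{X_\phi}F$, of size $N\ge1$ and width $t\ge1$, is a program
\begin{equation}\label{relax}
\val=\inf\ L(v)\qquad\text{s.t.}\qquad v\in\mathcal A,\quad L_j(v)\in C_j,\quad j=1\ldots N,
\end{equation}
together with a bounded map $\Phi$ from $X_\phi$ into its feasible set such that $L(\Phi(x))=F(x)$. Here $\mathcal A$ is an affine space of any finite dimension, $L$ and $L_j$ are affine maps, and $C_j\subset\R^t$ is closed and convex. We call $\Phi$ the lift. Linear programs have $t=1$ and $C_j=[0,\infty)$. A second-order cone splits into constraints of width $3$, and an $s\times s$ semidefinite block has width at most $s^2$. The relaxation is \emph{exact} if $\Phi(x_0)$ is a minimizer, that is, if $\val=F(x_0)$.

Some restriction on the use of the data is needed, since the single inequality $L(v)\ge\min_{X_\phi}F$ is always valid. For $r\ge1$, we call a relaxation \emph{$r$-local} if each function $L_j\circ\Phi$ on $X_\phi$ is determined by $b$ and $(a_i)_{i\in I_j}$, where $I_j$ is a set of at most $r$ indices determined by $b$. The equations defining $\mathcal A$ and the representation $L$ of the objective may depend on all of the data, and everything may depend on $\phi$. All maps are assumed to be measurable, jointly with the data.

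For example, \eqref{RPM} is a $1$-local relaxation of size $3m$ for the loss $(|z|-b_i)_+$, up to an affine change of the objective. Polyhedral approximations of PhaseLift are $1$-local, and products of $r$ such inequalities are $r$-local. Deleting constraints only lowers $\val$, so our lower bounds also cover cutting plane methods that use all of the data to select from $N$ local constraints.

We call $\ell:\R\times[0,\infty)\to[0,\infty)$ a \emph{magnitude loss} if it is continuous and not identically zero, $\ell(\pm b,b)=0$, and each $\ell(\cdot,b)$ satisfies \eqref{lip}. Examples are $(|z|-b)_+$, $\bigl||z|-b\bigr|$, $|z^2-b^2|$, and their truncations. For $g\sim\mathcal N(0,1)$, define
\[
\delta_*(\theta)=\PP\left(|g|>\sqrt{2\log\frac{2}{1-\theta}}\right),\qquad\delta_*(1)=0 .
\]

\begin{theorem}\label{thm:main}
Fix $\theta\in(0,1]$ and $\delta\in(0,1)$.

\emph{(a)} If $\delta<\delta_*(\theta)$, there exist positive $C,c$ such that the following holds. If $m\ge Cn$ and $\lambda=\sqrt{2\pi}/m$, then with probability at least $1-e^{-cm}$, for all $\phi$ with $\|\phi-x_0\|_2\le\theta$ and all $\eta$ with $|\supp(\eta)|\le\delta m$, the program \eqref{RPM} has a unique maximizer, and this maximizer has $x=x_0$.

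\emph{(b)} If $\delta>\delta_*(\theta)$, then for every magnitude loss $\ell$ there exists $c>0$ such that the following holds. Fix $\phi$ with $\|\phi\|_2^2=1-\theta^2$ and $x_0\in X_\phi$. There is a rule that sets each $b_i\ge0$ as a function of $\ip{a_i}{x_0}$ and $\ip{a_i}{\phi}$ such that, if
\begin{equation}\label{regime}
n\le m\le\frac{c\,n^2}{(r+t\log(Nm))^9},
\end{equation}
then every $r$-local relaxation of size $N$ and width $t$ for the losses $\ell_i=\ell(\cdot,b_i)$ satisfies
\[
|\supp(\eta)|\le\delta m\qquad\text{and}\qquad\val\le F(x_0)-c
\]
with probability at least $1-2m^{-10}$. In particular, it is not exact.
\end{theorem}

The threshold tends to the $\ell_1$ threshold $0.239$ as $\theta\to0$, and it is about $0.096$ at the anchor accuracy $\theta=1/2$ assumed in \cite{HV}. With no anchor, part (b) applies to every $\delta>0$. For constant $r$, an exact linear program then needs $\exp(\Omega(n^{1/9}))$ inequalities if $m=\Theta(n)$, and it needs $m=\Omega(n^2/\log^9n)$ if it has polynomial size. PhaseLift is exact with $m=O(n)$ for small $\delta$ \cite{Hand}, so this separates linear from semidefinite programming.

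Part (b) rests on a theorem about arbitrary losses. For $B\ge0$, let
\[
\ell_i^B(z)=\inf\{\E\,\ell_i(z+\xi)\mid \E\xi=0,\ |\xi|\le B\},\qquad F^B(x)=\frac1m\sum_{i=1}^m\ell_i^B(\ip{a_i}{x}).
\]
As $B$ grows, $\ell_i^B$ decreases from $\ell_i$ to its convex envelope. For instance, once $B\ge2b$, the amplitude loss $\bigl||z|-b\bigr|$ becomes the RobustPhaseMax penalty $(|z|-b)_+$. We write $P_U$ for the orthogonal projection onto a subspace $U$.

\begin{theorem}\label{thm:collapse}
For all $\sigma,B>0$ and $\theta\in(0,1]$, there exists $c>0$ such that the following holds. Fix a subspace $U$ with $\dim U\le n/2$ and $\phi\in U$ with $\|\phi\|_2^2=1-\theta^2$. Let $b$ be any random observations and $\ell_i$ any random losses satisfying \eqref{lip}, such that $(b,(\ell_i)_i,(P_Ua_i)_i)$ is independent of $(P_{U^\perp}a_i)_i$. If \eqref{regime} holds, then every $r$-local relaxation of size $N$ and width $t$ satisfies, with probability at least $1-m^{-10}$,
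\[
\val\le\min_{x\in\conv X_\phi}F^B(x)+\sigma .
\]
\end{theorem}

This covers any model in which the observations depend on a few directions and on independent noise, including robust regression and classification. Finally, the quantity $n^2/m$ is the right one: linear programs do succeed without an anchor once $\log N$ is of this order.

\begin{proposition}\label{prop:upper}
There exists $C$ such that the following holds for integers $1\le\log n\le k\le n\le m$. For $\phi=0$ and the loss $|z^2-b^2|$, there is a $1$-local linear relaxation of size at most $2m+e^{Ck}$ with a matrix variable $Z$ and the following properties, simultaneously for all unit $x_0$ and all $\eta$ with $|\supp(\eta)|\le10^{-4}m$. For each $R>0$, with probability at least $1-Cn/(R\sqrt{km})$, we have $\val\ge F(x_0)-R$ and every minimizer has $\|Z-x_0x_0^\intercal\|_F\le R$. With probability at least $1-Cn/\sqrt m$, every minimizer has $Z=x_0x_0^\intercal$.
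\end{proposition}

Thus the exponent $9$ in \eqref{regime} cannot be lowered below $1$. We do not know its best value. We also note two limits of scope. The lower bounds concern the relaxation itself, and do not exclude further processing of its solution, for example by a spectral method. If the losses may depend on $\ip{a_i}{\phi}$, then Theorem \ref{thm:collapse} still reduces the problem to the natural parameter space, but the threshold need not be $\delta_*$.

\section{Proofs}

We use Gaussian concentration, Bernstein's inequality, and the usual bounds on nets and Gaussian matrices \cite{V}, along with two other standard facts. First, by hypercontractivity \cite[Chapter 5]{Janson} and H\"older's inequality, a polynomial $f$ of degree at most $j$ in Gaussian variables satisfies
\begin{equation}\label{hyper}
\|f\|_{L^p}\le(p-1)^{j/2}\|f\|_{L^2}\quad\text{for }p\ge2,\qquad\|f\|_{L^2}\le3^j\|f\|_{L^1}.
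\end{equation}
Second, by symmetrization and contraction \cite{LT}, if $\zeta_i$ are i.i.d.\ integrable random vectors, $s_i$ are independent random signs, $\mathcal H$ is bounded, and $f$ is $1$-Lipschitz with $f(0)=0$, then
\begin{equation}\label{contraction}
\E\sup_{h\in\mathcal H}\Bigl|\frac1m\sum_if(\ip{\zeta_i}{h})-\E f(\ip{\zeta_1}{h})\Bigr|\le4\,\E\sup_{h\in\mathcal H}\Bigl|\frac1m\sum_is_i\ip{\zeta_i}{h}\Bigr|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $z_i=\ip{a_i}{x_0}$, and for $h\in\R^n$ let $w_i=\sign(z_i)\ip{a_i}{h}$. For $\tau>0$, let $\chi(w)=w_+-|w|\mathbf 1_{|w|>\tau}$. If $\|h\|_2=1$, then $|w_i|$ is distributed as $|g|$ and $\E w_i=\sqrt{2/\pi}\,\ip{x_0}{h}$. Hence
\begin{equation}\label{Echi}
\sqrt{2\pi}\;\E\chi(w_i)=1+\ip{x_0}{h}-2e^{-\tau^2/2}.
\end{equation}

We begin with (a). Choose $\tau$ with $\PP(|g|>\tau)=\delta$, so that $1-\theta-2e^{-\tau^2/2}>0$. Eliminating $e$ turns \eqref{RPM} into the minimization of $G(x)=\lambda\sum_i(|\ip{a_i}{x}|-b_i)_+-\ip{\phi}{x}$. We have $|\ip{a_i}{x_0+h}|\ge|z_i|+w_i$. So in moving from $x_0$ to $x_0+h$, the $i$th term of the sum changes by at least $(w_i)_+$ if $\eta_i=0$, and by at least $(w_i)_+-|w_i|$ in any case. Thus
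\begin{equation}\label{growth}
G(x_0+h)-G(x_0)\ge\lambda\sum_i(w_i)_+-\lambda\sum_{i\in\supp(\eta)}|w_i|-\ip{\phi}{h}.
\end{equation}
The right side is positively homogeneous, so it suffices to show that it is positive for unit $h$. It is at least $\lambda\sum_if(w_i)-\sqrt{2\pi}\,\delta\tau-\ip{\phi}{h}$, where $f(w)=w_+-(|w|-\tau)_+$ is $1$-Lipschitz and $\E f(w_i)-\delta\tau=\E\chi(w_i)$. The vector $\sign(z_i)a_i$ has the law of $|z_i|x_0+P_{x_0^\perp}a_i$, which is a $1$-Lipschitz function of $a_i$. By \eqref{contraction} and Gaussian concentration, with probability at least $1-e^{-m\eps^2/2}$, the average of $f(w_i)$ is within $4\sqrt{n/m}+\eps$ of its mean for all unit $h$. By \eqref{Echi}, the right side of \eqref{growth} is then at least
\[
1-\theta-2e^{-\tau^2/2}-\sqrt{2\pi}\,\bigl(4\sqrt{n/m}+\eps\bigr),
\]
which is positive for small $\eps$ and large $C$.

We now prove (b). We will find a corruption rule and positive $B,c_1$, depending only on $\ell,\theta,\delta$, such that with probability $1-e^{-\Omega(m)}$,
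\begin{equation}\label{goal}
|\supp(\eta)|\le\delta m\qquad\text{and}\qquad\min_{\conv X_\phi}F^B\le F(x_0)-2c_1 .
\end{equation}
Theorem \ref{thm:collapse} with $U=\operatorname{span}(x_0,\phi)$ and $\sigma=c_1$ then gives the result. Note that \eqref{regime} forces $n\ge1/c$, so we may take $n$ large.

First, suppose that some $\ell(\cdot,b_*)$ is not convex. By continuity, there are $B>0$ and an interval, of Gaussian measure in $(0,\delta)$, on which $\ell(z,b_*)-\frac12\ell(z-B,b_*)-\frac12\ell(z+B,b_*)$ is bounded below by a positive constant. Set $b_i=b_*$ when $z_i$ is in this interval, and $b_i=|z_i|$ otherwise. Since $\ell_i^B\le\ell_i$, evaluating $F^B$ at $x_0$ and applying a Chernoff bound gives \eqref{goal}.

Second, suppose that every $\ell(\cdot,b)$ is convex, so that it vanishes on $[-b,b]$. Let $h=(\phi-x_0)/\theta$. This is a unit vector with $\ip{x_0}{h}=-\theta$, and $x_0+\mu h\in\conv X_\phi$ for $0\le\mu\le\theta$. Choose $\tau$ with $\delta_*(\theta)<\PP(|g|>\tau)<\delta$, so that $\E\chi(w_i)<0$ by \eqref{Echi}. For a sign $s$ and $y>0$, let
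\[
\kappa_s(y)=\sup\{\partial_y^-\ell(sy,b)\mid b\in\mathbb Q,\ 0\le b<y\},
\]
where $\partial_y^-$ is the left derivative, and let $\kappa_s(0)=0$. The functions $\kappa_\pm$ are nonnegative, nondecreasing, at most $1+2y$, and not both identically zero. For $y'>y$, convexity and continuity in $b$ give $\ell(sy',y)/(y'-y)\le\kappa_s(y')$. So the right derivative of $y'\mapsto\ell(sy',y)$ at $y'=y$ is at most $\kappa_s(y)$, for all but countably many $y$.

Fix $\eps>0$ and define the corruptions as follows. If $|w_i|\le\tau$, let $b_i=|z_i|$. If $w_i>\tau$, let $b_i=|z_i|+1$. If $w_i<-\tau$, let $b_i$ be the first rational, in a fixed enumeration, that attains the supremum defining $\kappa_{\sign(z_i)}(|z_i|)$ up to $\eps$. In all three cases, almost surely,
\begin{equation}\label{derivative}
\frac{d}{d\mu}\Big|_{\mu=0^+}\ell(z_i+\mu\ip{a_i}{h},b_i)\le\kappa_{\sign(z_i)}(|z_i|)\,\chi(w_i)+\eps|w_i|.
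\end{equation}

We claim that the first term on the right has negative mean. We have $w_i=-\theta|z_i|+\sqrt{1-\theta^2}\,g$ with $g$ independent of $z_i$. So the mean is $\E[\kappa(|z_i|)\psi(|z_i|)]$, where $\kappa=(\kappa_++\kappa_-)/2$ and $\psi(y)=\E[\chi(w_i)\mid|z_i|=y]$. If $\theta<1$, then $\psi(y)$ has the sign of
\[
\int\chi(w)\exp\Bigl(-\frac{w^2+2\theta yw}{2(1-\theta^2)}\Bigr)dw,
\]
which is strictly decreasing in $y$ because $w\chi(w)\ge0$. If $\theta=1$, then $\psi(y)=-y\mathbf 1_{y>\tau}$. As $\E\psi(|z_i|)<0$, in both cases there is a finite $y_0\ge0$ such that $\psi\ge0$ on $[0,y_0)$ and $\psi<0$ on $(y_0,\infty)$. Write
\[
\E[\kappa\psi]=\kappa(y_0)\,\E\psi+\E[(\kappa-\kappa(y_0))\psi].
\]
Both terms are nonpositive. The first is negative if $\kappa(y_0)>0$, and the second is negative otherwise. This proves the claim.

For small $\eps$, the right side of \eqref{derivative} therefore has negative mean. By \eqref{lip} and dominated convergence, there is a fixed $\mu\in(0,\theta]$ for which $\ell(z_i+\mu\ip{a_i}{h},b_i)-\ell(z_i,b_i)$ has negative mean. These variables are i.i.d.\ and subexponential, and their law does not depend on $n$. Since $F^B\le F$ and $\PP(|w_i|>\tau)<\delta$, Bernstein's inequality gives \eqref{goal} with any $B$.
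\end{proof}

Before proving Theorem \ref{thm:collapse}, we define the signed density that it uses. Let $\He_j$ be the monic Hermite polynomials orthogonal under $\mathcal N(0,1)$. For an integer $K\ge2$, call a polynomial $p$ \emph{$K$-regular} if
\[
p=1+\sum_{j=2}^Kc_j\He_j,\qquad|c_j|\le K,\qquad p\ge1/K,\qquad|p^{(j)}|\le K^jp\quad\text{for all }j\ge1 .
\]
Such a $p$ is the density, relative to $\mathcal N(0,1)$, of a mean zero random variable $Z_p$. Let $\gamma$ be the standard Gaussian density on $\R^d$, and let $u_1,\ldots,u_m\sim\mathcal N(0,I_{d\times d}/d)$ be independent. Given $K$-regular polynomials $p_i$ with coefficients $c_{ij}$, define
\begin{equation}\label{density}
T_i=1+\sum_{j=2}^Kc_{ij}\,(-\ip{u_i}{\nabla})^j,\qquad\Delta_i=T_i-\E T_i,\qquad D=\sum_{S\subset[m],\ |S|\le2r}\Delta_S\,\gamma .
\end{equation}
These differential operators commute, and a subscript set denotes a product, as in $\Delta_S=\prod_{i\in S}\Delta_i$. No $\Delta_i$ has a constant term, so $\int D=1$. For $I\subset[m]$, let $\Pi_I(y)=\prod_{i\in I}p_i(\ip{u_i}{y})$.

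The function $D$ is typically far from nonnegative when $m\gg d$. Nevertheless, Lemma \ref{lem:fool} shows that a test which knows only $(u_i)_{i\in I}$ cannot tell $D$ from the positive function $\Pi_I\gamma$, provided that
\begin{equation}\label{gram}
|\ip{u_i}{u_{i'}}-\mathbf 1_{i=i'}|\le d^{-1/3}\qquad\text{for all }i,i'\in I.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
We choose constants in the following order. Let $\eps\in(0,1/4)$ be small in terms of $\sigma$ and $B$. Let $K$ be given by Lemma \ref{lem:poly} for accuracy $\eps$ and $R=B/(\theta\sqrt\eps)$. Let $\eps'\in(0,1)$ be small in terms of $\eps$ and $K$. Let $d=\lfloor\eps n\rfloor$ and $k=C_0(r+t\log(Nm))$, with $C_0\ge K$ large in terms of these constants. Finally, take $c$ so small that $n$ is large and Lemma \ref{lem:fool} applies with accuracy $\eps'$.

With probability at least $1-2e^{-m/2}$, the matrix with rows $a_i$ has norm at most $3\sqrt m$. We intersect all events below with this one. On it, \eqref{lip} shows that $F$ and $F^B$ are $O_B(1)$-Lipschitz on the unit ball and differ there by $O_B(1)$.

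First, we set aside some directions. Fix $\lfloor1/(2\eps)\rfloor$ mutually orthogonal $d$-dimensional subspaces $V$ of $U^\perp$. For each of them, let $\bar x_V$ minimize $F^B$ over
\[
\{x\mid x\perp V,\ \ x-\phi\perp\phi,\ \ \|x-\phi\|_2\le(1-\eps)\theta\}.
\]
If $x_*$ minimizes $F^B$ over $\conv X_\phi$, then $\|P_Vx_*\|_2\le2\sqrt\eps$ for one of the subspaces. The point $\phi+(1-\eps)P_{V^\perp}(x_*-\phi)$ lies in the set above and is within $3\sqrt\eps$ of $x_*$. Hence $\min_VF^B(\bar x_V)\le F^B(x_*)+O_B(\sqrt\eps)$. It therefore suffices to show, for each fixed $V$ and outside an event of probability $m^{-11}$, that
\begin{equation}\label{target}
\val\le F^B(\bar x_V)+O_B(\eps).
\end{equation}

Fix $V$, identify it with $\R^d$, and condition on $b$, the losses, and all $P_{V^\perp}a_i$. This fixes $\bar x=\bar x_V$ and $\bar z_i=\ip{a_i}{\bar x}$, while the vectors $u_i=P_Va_i/\sqrt d$ remain independent with law $\mathcal N(0,I_{d\times d}/d)$. By Bernstein's inequality, \eqref{gram} holds for $I=[m]$ outside an event of probability $2m^2e^{-\Omega(d^{1/3})}$. Let $\rho=(\theta^2-\|\bar x-\phi\|_2^2)^{1/2}\in[\theta\sqrt\eps,1]$, so that
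\[
x(y)=\bar x+\rho\,y/\|y\|_2\in X_\phi\qquad\text{for all nonzero }y\in V.
\]
For each $i$, choose $\xi_i$ attaining the infimum in $\ell_i^B(\bar z_i)$ up to $\eps$. Lemma \ref{lem:poly}, applied to $\xi_i/\rho$, gives a $K$-regular $p_i$ and a coupling with $\|\rho Z_{p_i}-\xi_i\|_{L^2}\le\eps$. By \eqref{lip},
\begin{equation}\label{locallaw}
\E\,\ell_i(\bar z_i+\rho Z_{p_i})\le\ell_i^B(\bar z_i)+O_B(\eps)(1+|\bar z_i|).
\end{equation}
Define $D$ by \eqref{density}, and for bounded $f$ on $X_\phi$ write $\Et f=\int f(x(y))D(y)\,dy$. Since $\Et1=1$, the point $v_0=\Et\Phi$ lies in $\mathcal A$ and has $L(v_0)=\Et F$.

Second, we bound the objective at $v_0$. Let $f_i(y)=\ell_i(\ip{a_i}{x(y)})-\ell_i(\bar z_i)$, and note that
\[
\ip{a_i}{x(y)}=\bar z_i+\rho\sqrt d\,\ip{u_i}{y}/\|y\|_2 .
\]
By \eqref{lip} and \eqref{gram}, $|f_i|\le8d(1+|\bar z_i|)$. Apply Lemma \ref{lem:fool} with $I=\{i\}$ to the positive and negative parts of $f_i$ divided by this bound. Outside an event of probability $2me^{-k}$, we get for all $i$
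\begin{equation}\label{objective}
\int f_iD\le\int f_i\Pi_{\{i\}}\gamma+\eps'\int|f_i|\Pi_{\{i\}}\gamma+16de^{-k}(1+|\bar z_i|).
\end{equation}
Under $\gamma$, the variable $g=\ip{u_i}{y}/\|u_i\|_2$ is standard normal. As $d\to\infty$, uniformly under \eqref{gram}, we have $\sqrt d\,\ip{u_i}{y}/\|y\|_2-g\to0$ in $L^4(\gamma)$ and $\Pi_{\{i\}}-p_i(g)\to0$ in $L^2(\gamma)$. By \eqref{lip} and H\"older's inequality, the first term on the right of \eqref{objective} is thus
\[
\E\,\ell_i(\bar z_i+\rho Z_{p_i})-\ell_i(\bar z_i)+o(1)(1+|\bar z_i|),
\]
and the second is $O_K(\eps')(1+|\bar z_i|)$. Now average over $i$, using \eqref{locallaw} and $\frac1m\sum_i|\bar z_i|\le3$. This gives
\begin{equation}\label{value}
L(v_0)\le F^B(\bar x)+O_B(\eps).
\end{equation}

Third, we show that $v_0$ is nearly feasible. Let $\nu=\eps/(4N(t+1))$. Let $\mathcal F_j$ be the set of functions $\psi\circ L_j\circ\Phi$ with $\psi$ affine and with values in $[0,1]$ on $X_\phi$. It lies in a space of dimension at most $t+1$, so it contains a $\nu$-net in the supremum norm of size at most $(3/\nu)^{t+1}$. By locality, $\mathcal F_j$ is fixed once $(u_i)_{i\in I_j}$ is fixed. By Lemma \ref{lem:fool}, every $f$ in each of the $N$ nets has $\Et f\ge-e^{-k}\ge-\nu$, outside an event of probability $N(3/\nu)^{t+1}e^{-k}$. As $t\le m$, this probability is at most $m^{-12}$ for large $C_0$.

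Let $\mu=\sup_{f\in\mathcal F_j}(-\Et f)$, which is finite. Any $f\in\mathcal F_j$ equals $f_0+\nu(2f_1-1)$ with $f_0$ in the net and $f_1\in\mathcal F_j$. Hence $\mu\le\nu+\nu(2\mu+1)$, and so
\begin{equation}\label{nearly}
\Et f\ge-4\nu\qquad\text{for all }f\in\mathcal F_j\text{ and all }j.
\end{equation}

Finally, we repair $v_0$. Choose $v_j\in\conv\Phi(X_\phi)$ such that $L_j(v_j)$ is the centroid of $\conv L_j\Phi(X_\phi)$ within its affine hull, and let
\[
\hat v=(1-\eps)v_0+\frac\eps N\sum_{j=1}^Nv_j\in\mathcal A .
\]
Let $\psi$ be affine and nonnegative on $C_j$, and let $\psi_{\max}$ be its supremum on $L_j\Phi(X_\phi)$. A convex body $Q$ of dimension at most $t$ with centroid $0$ satisfies $-Q\subset tQ$, by a classical theorem of Minkowski. Thus $\psi(L_jv_j)\ge\psi_{\max}/(t+1)$. Together with \eqref{nearly}, this gives
\[
\psi(L_j\hat v)\ge\Bigl(-4\nu+\frac{\eps}{N(t+1)}\Bigr)\psi_{\max}=0 .
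\]
As $C_j$ is an intersection of halfspaces, $L_j(\hat v)\in C_j$. So $\hat v$ is feasible. Since $L(v_j)\le\max_{X_\phi}F\le F^B(\bar x)+O_B(1)$, the bound \eqref{target} follows from \eqref{value}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Split the coordinates into $J=\lceil n/k\rceil$ groups of size at most $k$. Let $\mathcal U$ be a union of $1/2$-nets of the unit spheres of the groups, with $|\mathcal U|\le J5^k$. The convex hull of such a net contains the ball of radius $1/2$. So every unit $x$ can be written as $\sum_{u\in\mathcal U}c_u(x)u$ with $c_u(x)\ge0$ and $\sum_uc_u(x)\le2\sqrt J$. The program is to minimize $\frac1m\sum_ie_i$ subject to
\[
|a_i^\intercal Za_i-b_i^2|\le e_i,\qquad Z=Z^\intercal=\sum_{u,u'\in\mathcal U}y_{uu'}\,uu'^\intercal,\qquad\tr Z=1,\qquad y\ge0,\qquad\sum_{u,u'}y_{uu'}\le4J .
\]
The lift has $y_{uu'}=c_u(x)c_{u'}(x)$, $Z=xx^\intercal$, and $e_i=|\ip{a_i}{x}^2-b_i^2|$.

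Let $\mathcal H$ be the set of differences $H$ of feasible matrices with $\|H\|_F\le R$, and let $f(\xi)=|\xi|-2(|\xi|-100R)_+$. By the triangle inequality, the objective at $x_0x_0^\intercal+H$ exceeds $F(x_0)$ by at least
\begin{equation}\label{liftedgrowth}
\frac1m\sum_i|a_i^\intercal Ha_i|-\frac2m\sum_{i\in\supp(\eta)}|a_i^\intercal Ha_i|\ge\frac1m\sum_if(a_i^\intercal Ha_i)-\frac R{50}.
\end{equation}
As $H$ is traceless, $\E(a_i^\intercal Ha_i)^2=2\|H\|_F^2$. By \eqref{hyper} and the inequality $(|\xi|-100R)_+\le\xi^2/(400R)$, we have $\E f(a_i^\intercal Ha_i)\ge\frac{\sqrt2}9\|H\|_F-\frac R{100}$. Suppose that the average of $f$ in \eqref{liftedgrowth} is within $R/10$ of its mean for all $H\in\mathcal H$. Then \eqref{liftedgrowth} is at least $-R$ on $\mathcal H$, and it is positive when $\|H\|_F=R$. By convexity, every minimizer is within $R$ of $x_0x_0^\intercal$, and $\val\ge F(x_0)-R$.

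It remains to bound the deviation. Let $W=\frac1m\sum_is_ia_ia_i^\intercal$. Bernstein's inequality gives
\[
\E\sup_{H\in\mathcal H}|\ip{W}{H}|\le8J\,\E\max_{u,u'\in\mathcal U}|u^\intercal Wu'|=O\bigl(J\sqrt{k/m}\bigr)=O\bigl(n/\sqrt{km}\bigr).
\]
The first claim follows from \eqref{contraction} and Markov's inequality. For the second, enlarge $\mathcal H$ to all symmetric traceless $H$ with $\|H\|_F\le R$ and use $\E\|W\|_F\le2n/\sqrt m$. The resulting event does not depend on $R$, by homogeneity, so we may let $R\to0$.
\end{proof}

It remains to prove the lemmas behind Theorem \ref{thm:collapse}. The first says that regular polynomials can imitate any bounded law of mean zero.

\begin{lemma}\label{lem:poly}
For all $R,\eps>0$ there exists $K$ such that the following holds. For every random variable $\xi$ with $\E\xi=0$ and $|\xi|\le R$, there are a $K$-regular $p$ and a coupling with $\|Z_p-\xi\|_{L^2}\le\eps$.
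\end{lemma}
\begin{proof}
Let $\gamma_1$ be the standard normal density. A polynomial $p$ that is strictly positive on $\R$ is bounded away from zero, and each $p^{(j)}/p$ is bounded. If also $\int p\gamma_1=1$ and $\int zp\gamma_1=0$, then $p$ is $K$-regular for all large $K$. The laws of the variables $\xi$ form a compact set in the quadratic Wasserstein distance. So it suffices to approximate each one by some such $p\gamma_1$.

After adding a small independent centered uniform variable, we may assume that $\xi$ has density $f\gamma_1$, with $f$ bounded and compactly supported. Polynomials are dense in $L^2((1+z^2)\gamma_1)$, so there are polynomials $q_l\to\sqrt f$ in that space. Then $q_l^2\to f$ in $L^1((1+z^2)\gamma_1)$, and $\mu_l=\int zq_l^2\gamma_1\to0$. The polynomial
\[
q_l^2+(|\mu_l|+1/l)(1+z^2)-\mu_lz
\]
is strictly positive and orthogonal to $z$. After normalization, it converges to $f$ in $L^1((1+z^2)\gamma_1)$. This implies convergence of the laws in the quadratic Wasserstein distance.
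\end{proof}

The next two lemmas treat, respectively, the measurements that a test does not know and those that it does. The norm $\|\cdot\|_F$ of a tensor is the Euclidean norm of its entries.

\begin{lemma}\label{lem:moments}
Let $u\sim\mathcal N(0,I_{d\times d}/d)$ and $j\ge2$. There is $C_j$ such that $\|\E u^{\otimes j}\|_F\le C_jd^{-j/4}$ and, for all tensors $H$ of order $j$,
\[
\Var\ip{H}{u^{\otimes j}}\le\omega_j^2\|H\|_F^2,\qquad\text{where }\omega_j=C_j\,d^{-\max(1,(j+1)/4)}.
\]
\end{lemma}
\begin{proof}
We may take $H$ symmetric. Contracting $l$ pairs of its indices gives a tensor $\tr^lH$ with $\|\tr^lH\|_F^2\le d^l\|H\|_F^2$. By Wick's formula, $\E\ip{H}{u^{\otimes j}}$ is zero for odd $j$ and equals $(j-1)!!\,d^{-j/2}\tr^{j/2}H$ for even $j$. This proves the first bound. By the same formula, the variance is a sum over those pairings of $2j$ indices in which some pair joins the two copies of $H$. Each contributes $d^{-j}\|\tr^lH\|_F^2$ for some $l\le\lfloor(j-1)/2\rfloor$. This proves the second bound.
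\end{proof}

For $j=1$ the variance would be of order $1/d$ rather than $1/d^2$. This is why the variables $Z_p$ must have mean zero, and hence why the convex envelope appears in Theorem \ref{thm:collapse}.

\begin{lemma}\label{lem:local}
Let $k\ge rK$ and $k^2d^{-1/3}\le1/2$. Fix $I$ with $|I|\le r$ and vectors $(u_i)_{i\in I}$ satisfying \eqref{gram}. Then
\begin{equation}\label{mainterm}
|T_I\gamma-\Pi_I\gamma|\le k^2d^{-1/3}\,\Pi_I\gamma .
\end{equation}
Further, let $q:\R^d\to[0,1]$ and $M=\int q\Pi_I\gamma+e^{-k}$. For $J\subset I$ and $0\le a\le2k$, the tensor $H_{J,a}=\int q\,(-\nabla)^{\otimes a}(T_J\gamma)$ satisfies
\begin{equation}\label{tensorbound}
\|H_{J,a}\|_F\le33\,K^{|I\setminus J|}(4k)^aM .
\end{equation}
\end{lemma}
\begin{proof}
Write $z_i=\ip{u_i}{y}$ and $\Gamma_{ii'}=\ip{u_i}{u_{i'}}-\mathbf 1_{i=i'}$. For $s\in\R^J$,
\[
\gamma\Bigl(y-\sum_{i\in J}s_iu_i\Bigr)=\gamma(y)\,\exp\Bigl(-\frac12\sum_{i,i'\in J}\Gamma_{ii'}s_is_{i'}\Bigr)\prod_{i\in J}e^{s_iz_i-s_i^2/2}.
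\]
The last product generates the Hermite polynomials, and multiplying it by $s_i$ is the same as applying $\partial_i=\partial/\partial z_i$. Comparing coefficients gives $T_J\gamma=W_J(z)\gamma$, where
\[
W_J=\exp\Bigl(-\frac12\sum_{i,i'\in J}\Gamma_{ii'}\partial_i\partial_{i'}\Bigr)\prod_{i\in J}p_i(z_i).
\]
By regularity, every partial derivative of order $l$ of $\prod_{i\in J}p_i(z_i)$ is at most $K^l\Pi_J$ in absolute value. Also $\frac12K^2\sum|\Gamma_{ii'}|\le\frac12k^2d^{-1/3}\le\frac14$. Expanding the exponential proves \eqref{mainterm}. It also shows that every partial derivative of order $l$ of $W_J$ is bounded by $2K^l\Pi_J\le2K^{l+|I\setminus J|}\Pi_I$.

Since $\int T_I\gamma=1$, \eqref{mainterm} gives $\|\Pi_I\|_{L^1(\gamma)}\le2$. The degree of $\Pi_I$ is at most $k$, so $\|\Pi_I\|_{L^2(\gamma)}\le6^k$ by \eqref{hyper}. For any polynomial $h$, H\"older's inequality and $q\le1$ now give
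\begin{equation}\label{holder}
\int q\Pi_I|h|\gamma\le\Bigl(\int q\Pi_I\gam\Bigr)^{1-1/k}\|\Pi_I\|_{L^2(\gamma)}^{1/k}\|h\|_{L^{2k}(\gamma)}\le6eM\|h\|_{L^{2k}(\gamma)},
\end{equation}
where the last step uses $x^{1-1/k}\le e(x+e^{-k})$ for $x\ge0$.

Let $H$ be a symmetric tensor of order $a$ with $\|H\|_F=1$. By the product and chain rules, $\ip{H}{\nabla^{\otimes a}(W_J\gamma)}$ is a sum, over $0\le l\le a$, of at most $\binom alr^l$ terms of the form
\[
(\partial_{i_1}\cdots\partial_{i_l}W_J)\,h\,\gamma,\qquad h=\gamma^{-1}\ip{H}{u_{i_1}\otimes\cdots\otimes u_{i_l}\otimes\nabla^{\otimes(a-l)}\gamma}.
\]
Since $\|u_i\|_2\le2$, the function $h$ is a Hermite polynomial of degree $a-l$ with $\|h\|_{L^2(\gamma)}\le2^l\sqrt{(a-l)!}$. By \eqref{hyper} and $a\le2k$, we have $\|h\|_{L^{2k}(\gamma)}\le2^l(2k)^{a-l}$. Hence \eqref{holder} gives
\[
|\ip{H}{H_{J,a}}|\le12e\,K^{|I\setminus J|}M\sum_{l=0}^a\binom al(2rK)^l(2k)^{a-l}\le33\,K^{|I\setminus J|}(4k)^aM .
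\]
As $H_{J,a}$ is symmetric, this proves \eqref{tensorbound}.
\end{proof}

The last lemma combines these estimates. Its error is relative, up to an exponentially small term, which is what allowed us to satisfy exponentially many constraints.

\begin{lemma}\label{lem:fool}
For all $K\ge2$ and $\eps'\in(0,1)$ there exists $c_0>0$ such that the following holds. Let $d\le m$, $k\ge rK$, and $mk^9\le c_0d^2$. Fix $K$-regular $p_1,\ldots,p_m$, a set $I$ with $|I|\le r$, vectors $(u_i)_{i\in I}$ satisfying \eqref{gram}, and $q:\R^d\to[0,1]$. With probability at least $1-e^{-k}$ over $(u_i)_{i\notin I}$,
\[
\Bigl|\int qD-\int q\Pi_I\gamma\Bigr|\le\eps'\Bigl(\int q\Pi_I\gamma+e^{-k}\Bigr).
\]
\end{lemma}
\begin{proof}
The hypotheses give $k^9\le c_0d$, so $k^2d^{-1/3}\le c_0^{1/3}$ and Lemma \ref{lem:local} applies. Let $M$ be as in that lemma. For $i\in I$, let $E_i=1-\E T_i$, where $\E T_i$ is the unconditional mean used in \eqref{density}. Then $\Delta_i=T_i+E_i-1$. For disjoint $J,J'\subset I$ and $s+|J'|\le2r$, define
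\[
Y(s,J,J')=\sum_{S\subset I^c,\ |S|=s}\int q\,\Delta_SE_{J'}T_J\gamma .
\]
We claim that
\begin{equation}\label{chaos}
\|Y(s,J,J')\|_{L^k}\le33\,K^{|I\setminus J|}\,\alpha^s\beta^{|J'|}M,
\end{equation}
where, in the notation of Lemma \ref{lem:moments},
\[
\alpha=K\sqrt m\sum_{j=2}^K\omega_j\,(4k^{3/2})^j,\qquad\beta=K\sum_{j=2}^K\|\E u^{\otimes j}\|_F\,(4k)^j .
\]

To see this, write $S=\{i_1<\cdots<i_s\}$. Select the term of order $j_l$ from $\Delta_{i_l}$ for each $l$, and the term of order $j_i'$ from $E_i$ for each $i\in J'$. The total order $a$ is at most $2rK\le2k$. The contribution of these orders to $Y(s,J,J')$ is
\[
\sum_{i_1<\cdots<i_s}\ \Bigl\langle H',\ \bigotimes_{l=1}^sc_{i_lj_l}\bigl(u_{i_l}^{\otimes j_l}-\E u^{\otimes j_l}\bigr)\Bigr\rangle,
\]
where $H'$ is a fixed contraction of $H_{J,a}$ with $\|H'\|_F\le\|H_{J,a}\|_F\prod_{i\in J'}K\|\E u^{\otimes j_i'}\|_F$. The factors are independent and centered, so distinct summands are orthogonal. The covariance of a tensor product of such factors is the tensor product of their covariances. The sum therefore has $L^2$ norm at most $\|H'\|_F\prod_l(K\sqrt m\,\omega_{j_l})$. It is a polynomial of degree $\sum_lj_l$ in Gaussian variables, so by \eqref{hyper} its $L^k$ norm is larger by a factor of at most $\prod_lk^{j_l/2}$. Inserting \eqref{tensorbound} and summing over the orders proves \eqref{chaos}.

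By Lemma \ref{lem:moments} and $k^{3/2}\le d^{1/4}$, we have $\omega_jk^{3j/2}=O_K(k^{9/2}/d)$ for $2\le j\le K$. Consequently,
\begin{equation}\label{small}
\alpha=O_K\bigl(\sqrt{mk^9}/d\bigr)=O_K(\sqrt{c_0}),\qquad rK\beta=O_K\bigl(k^3/\sqrt d\bigr)=O_K(\sqrt{c_0}).
\end{equation}

Now split each set in \eqref{density} into its parts outside and inside $I$:
\[
D=\sum_{s=0}^{2r}\ \sum_{S\subset I^c,\ |S|=s}\Delta_S\sum_{S'\subset I,\ |S'|\le2r-s}\Delta_{S'}\,\gamma .
\]
If $s\le r$, the innermost sum runs over all subsets of $I$, and equals $\prod_{i\in I}(T_i+E_i)=\sum_{J'\subset I}E_{J'}T_{I\setminus J'}$. If $s>r$, it expands into at most $4^r$ terms $\pm E_{J'}T_J$ with $|J'|\le2r-s$. The term with $s=0$ and $J'=\emptyset$ is $T_I\gamma$. Applying \eqref{chaos} to all the other terms, and using $\beta\le1$, we obtain
\[
\Bigl\|\int qD-\int q\,T_I\gamma\Bigr\|_{L^k}\le33M\Bigl((1+K\beta)^r\sum_{s=0}^r\alpha^s-1+\sum_{s=r+1}^{2r}(4K\alpha)^s\Bigr)=O_K(\sqrt{c_0})\,M,
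\]
where the last step is \eqref{small}. By Markov's inequality, a random variable exceeds $e$ times its $L^k$ norm with probability at most $e^{-k}$. By \eqref{mainterm}, replacing $T_I\gamma$ with $\Pi_I\gamma$ costs at most $c_0^{1/3}M$. The lemma follows for small $c_0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BR} S. Bahmani and J. Romberg. Phase retrieval meets statistical learning theory: A flexible convex relaxation. arXiv:1610.04210, 2016.
\bibitem{BHKKMP} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. In \emph{FOCS}, 2016.
\bibitem{BCR} J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. In \emph{SODA}, 2020.
\bibitem{CSV} E. Cand\`es, T. Strohmer, and V. Voroninski. PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.}, 66, 2013.
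\bibitem{CT} E. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{CLRS} S. O. Chan, J. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{J. ACM}, 63, 2016.
\bibitem{DB} S. Das and J. Batra. Tractable Gaussian phase retrieval with heavy tails and adversarial corruption with near-linear sample complexity. arXiv:2601.18245, 2026.
\bibitem{DTL} O. Dhifallah, C. Thrampoulidis, and Y. M. Lu. Phase retrieval via linear programming: Fundamental limits and algorithmic improvements. In \emph{Allerton}, 2017.
\bibitem{DR} J. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval. arXiv:1705.02356, 2017.
\bibitem{DMT} C. Dwork, F. McSherry, and K. Talwar. The price of privacy and the limits of LP decoding. In \emph{STOC}, 2007.
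\bibitem{Fawzi} H. Fawzi. On polyhedral approximations of the positive semidefinite cone. \emph{Math. Oper. Res.}, 46, 2021.
\bibitem{GT} M. Ghosh and M. Tulsiani. From weak to strong linear programming gaps for all constraint satisfaction problems. \emph{Theory of Computing}, 14, 2018.
\bibitem{GS} T. Goldstein and C. Studer. PhaseMax: Convex phase retrieval via basis pursuit. arXiv:1610.07531, 2016.
\bibitem{Hand} P. Hand. PhaseLift is robust to a constant fraction of arbitrary errors. arXiv:1502.04241, 2015.
\bibitem{HV} P. Hand and V. Voroninski. Corruption robust phase retrieval via linear programming. arXiv:1612.03547, 2016.
\bibitem{HLX1} G. Huang, S. Li, and H. Xu. Robust outlier bound condition to phase retrieval with adversarial sparse outliers. arXiv:2311.13219, 2023.
\bibitem{HLX2} G. Huang, S. Li, and H. Xu. Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190, 2023.
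\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KP} S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055, 2018.
\bibitem{KL} S. Kim and K. Lee. Robust phase retrieval by alternating minimization. arXiv:2404.15302, 2024.
\bibitem{KR} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In \emph{STOC}, 2011.
\bibitem{KMR} P. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{STOC}, 2017.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{SAH} F. Salehi, E. Abbasi, and B. Hassibi. A precise analysis of PhaseMax in phase retrieval. arXiv:1801.06609, 2018.
\bibitem{SA} H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 3, 1990.
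\bibitem{SP} D. Song and P. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. \emph{Math. Program.}, 198, 2023.
\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.
\bibitem{ZCL} H. Zhang, Y. Chi, and Y. Liang. Median-truncated nonconvex approach for phase retrieval with outliers. arXiv:1603.03805, 2016.
\end{thebibliography}

\end{document}
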